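# On the reconstruction of almost frozen variables in symmetric constraint satisfaction problems on random trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near the freezing transition of a random constraint satisfaction problem, changing one variable can require a very large rearrangement of the others. We ask what the size of this rearrangement says about the certainty with which the variable can be inferred from distant ones. We work on Poisson trees, with constraints that have uniform marginals, a doubly transitive symmetry among the values, and connected pair projections. This covers XORSAT, NAE-SAT and the coloring of graphs and hypergraphs, but not $k$-SAT. Two behaviors occur. Either every posterior law is uniform on its support, or the log-odds of the true value lie between two constant multiples of the minimal rearrangement size, up to errors with exponential tails, uniformly in the depth and across the transition. In the first case the reconstruction and freezing thresholds coincide. In the second, reconstruction comes strictly earlier. For the Boolean problems of this class, the thresholds coincide if and only if all constraints are systems of parity equations.

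## I. Introduction

Draw a solution of a constraint satisfaction problem (CSP) on a large random tree, and reveal the variables far from the root. Above a density of constraints $\alpha_{\rm d}$ they carry some information on the root. Above a density $\alpha_{\rm f}\ge\alpha_{\rm d}$ they determine it with positive probability. In the cavity method these reconstruction and freezing thresholds describe the appearance of clusters of solutions on random graphs, and of frozen variables inside the clusters [1–4]. Three families will serve as illustrations:

- $k$-XORSAT, $k\ge3$, where a constraint prescribes the parity of $k$ bits;
- $q$-coloring of graphs, $q\ge3$, where adjacent vertices must differ;
- $q$-coloring of $k$-uniform hypergraphs, $q\ge2$ and $k\ge3$, where no edge may be monochromatic. With $q=2$ and random negations this is NAE-SAT.

Semerjian [1], building on his work with Montanari [5], described the approach to $\alpha_{\rm f}$ through the minimal size $n$ of a rearrangement. This is the least number of variables that must be modified to change the root and still have a solution. He observed that $n=\infty$ exactly when the root can be deduced with certainty from the boundary. Our question concerns the other variables: *if $n$ is large but finite, how sure of the root is an observer of the boundary?*

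A large rearrangement need not bring any information. In XORSAT just below $\alpha_{\rm f}$, most variables have very large rearrangements, and yet their posterior law is uniform. We show that, in a broad symmetric class of problems, this happens only if posterior laws are *always* uniform on their support. We call such problems flat. For every other problem in the class, the posterior probability that the root differs from its true value is $e^{-\Theta(n)}$.

This also decides when the two thresholds differ. It is argued in [1] that $\alpha_{\rm d}<\alpha_{\rm f}$ should be the rule, with XORSAT as an exception. The proofs we know of concern small or very large parameters of particular models. For coloring, the Kesten–Stigum bound [6] separates the thresholds on Poisson trees when $q=3,4$, and Mézard and Montanari [3] separated them on one regular tree with $q=5$. Sly [7] asked about large $q$, and Sly and Zhang [8] proved that there is then a gap of order $q$ in the degree. Theirs is the closest earlier result. Other rigorous work on reconstruction gives bounds for a class of Boolean problems [9], exact thresholds for some binary hypertree models [10], and results for $k$-SAT at large $k$ [11].

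Very large but finite "quasi-hard" fields appear in the non-rigorous analyses [4, 12]. We are not aware of an earlier comparison between their strength and the size of rearrangements. Our criterion is necessary and sufficient, for every alphabet size and arity. Unlike [8], it gives no explicit estimate of the gap.

The proof uses the rearrangement size as a Lyapunov weight for the Bhattacharyya parameter. The contraction of this parameter along a branch is analogous to the stability condition of iterative decoding [13]. The insertion of favorable local patterns along a pivotal path is in the spirit of strict inequalities in percolation [14].

Section II gives the definitions and the two theorems. Section III bounds the log-odds from above and describes the frozen phase. Sections IV and V prove the lower bound, and Sec. VI applies it to the thresholds and the examples. Section VII lists what remains open. Two technical proofs are placed in the appendices.

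## II. Definitions

Variables take values in an alphabet $\mathcal X$ of size $q\ge2$. A problem is a probability law $\rho$ on constraints $\psi:\mathcal X^k\to\{0,1\}$, with $k\ge2$. We assume the following throughout.

- **(H1) Uniform marginals.** Every $\psi$ in the support of $\rho$ is satisfiable, and each coordinate of a uniformly chosen satisfying tuple is uniform on $\mathcal X$. At least one such $\psi$ is not constant.
- **(H2) Symmetry.** The law $\rho$ is invariant under permutations of the $k$ arguments. It is also invariant under a doubly transitive group of permutations of $\mathcal X$, acting on all arguments at once.
- **(H3) Connected pair projections.** For every $\psi$ in the support and every two positions, the pairs of values that extend to a satisfying tuple form a connected bipartite graph on two copies of $\mathcal X$.

For $q=2$ the group is generated by the global flip, and (H3) says that no constraint forces two variables to be equal or to be opposite. Any non-constant Boolean predicate with this property and with unbiased coordinates is covered, once it is applied to randomly ordered and randomly negated variables. So are the three families above.

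In the random tree $\mathbb T$, each variable has a Poisson number of child constraints, of mean $\gamma=\alpha k$. Each constraint is drawn from $\rho$, has its parent as first argument, and has $k-1$ new variables as children. Children are ordered. We write $\mathbb T_L$ for the tree cut at generation $L$, $\partial_L$ for that generation, and $|\mathbb T_L|$ for the number of variables.

The solution $\underline\sigma$ is broadcast from a uniform root value $\sigma$: the children of each constraint are uniform among the tuples that satisfy it together with the parent. By (H1), its restriction to $\mathbb T_L$ is a uniform solution. We write $\mathbb P_u$ and $\mathbb E_u$ when conditioning on $\sigma=u$.

Consider the solutions of $\mathbb T_L$ that agree with $\underline\sigma$ on $\partial_L$ and have root value $v$. Let $Z^L(v)$ be their number. Let $n^L_v$ be their least Hamming distance to $\underline\sigma$, infinite if there are none. The posterior law of the root is $\mu^L(v)=Z^L(v)/\sum_sZ^L(s)$. We compare the minimal size of a rearrangement with the log-odds of the true value,

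$$
n^L=\min_{v\ne\sigma}n^L_v,\qquad h^L=\ln\frac{\mu^L(\sigma)}{1-\mu^L(\sigma)} .
$$

As $L\to\infty$, the size $n_v^L$ is non-increasing, and $\mu^L$ converges almost surely as a backward martingale. The limits carry no superscript and are referred to as the case $L=\infty$. Thus $n$ is the minimal size of [1] on the infinite tree. We set

$$
\phi(\alpha)=\mathbb P(n=\infty),\qquad \alpha_{\rm f}=\inf\{\alpha:\phi(\alpha)>0\},\qquad \alpha_{\rm d}=\inf\{\alpha:\mathbb P(\mu\text{ is not uniform})>0\}.
$$

Clearly $\alpha_{\rm d}\le\alpha_{\rm f}$. The tree threshold $\alpha_{\rm f}$ is written $\alpha_{\rm p}$ in [1].

A *pinned tree* $G$ is a finite rooted tree of constraints from the support of $\rho$, in which some variables have prescribed values. Let $Z_G(v)$ count its solutions with root value $v$. The problem is **flat** if every $Z_G$ is constant on its support. This property does not involve $\alpha$.

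**Theorem 1.** *Assume (H1)–(H3) and fix $\bar\alpha<\infty$.*

*(a) There is $C<\infty$ such that, for all $\alpha\le\bar\alpha$ and $0\le L\le\infty$,*
$$\mathbb E\big[e^{\,h^L-Cn^L};\,n^L<\infty\big]\le2q .$$

*(b) If the problem is not flat, there is $\theta>0$ such that, for all $\alpha\le\bar\alpha$ and $0\le L\le\infty$,*
$$\mathbb E\big[e^{\,\theta n^L-h^L/2};\,n^L<\infty\big]\le2q .$$

If $n^L=\infty$ then $h^L=\infty$. For a problem that is not flat, Markov's inequality therefore gives

$$
2\theta\,n^L-2t\ \le\ h^L\ \le\ C\,n^L+t
$$

with probability at least $1-4qe^{-t}$. This compares the two quantities on the same tree and the same solution. In a flat problem, by contrast, $h^L\le0$ whenever $n^L$ is finite.

**Theorem 2.** *Assume (H1)–(H3). Then $0<\alpha_{\rm f}<\infty$ and $\phi_{\rm f}:=\phi(\alpha_{\rm f})>0$.*

*(a) One has $\alpha_{\rm d}=\alpha_{\rm f}$ if and only if the problem is flat.*

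*(b) If the problem is not flat, there is $\theta>0$ such that, for every $\alpha=\alpha_{\rm f}-\delta<\alpha_{\rm f}$ and $t\ge0$,*
$$\mathbb P(t<h<\infty)\ \ge\ \phi_{\rm f}-k\delta t/\theta-2qe^{-t/2}.$$

*(c) If $q=2$, the problem is flat if and only if every constraint in the support of $\rho$ is a system of parity equations.*

Taking $t=c/\delta$ with $c$ small, part (b) says that just below the threshold a fraction close to $\phi_{\rm f}$ of the roots is already known up to an error probability $e^{-c/\delta}$.

## III. Rearrangements and hard fields in random tree ensembles

### A. Elementary properties

The variables changed by a minimal rearrangement form a subtree containing the root, since changes below an unchanged variable can be undone. Hence

$$
\{n^L_v\le m\}=\{n_v\le m\}\qquad\text{for }L\ge m. \tag{1}
$$

These events depend only on the first $m$ generations, so their joint probabilities are continuous in $\alpha$. We also use that $\mathbb E\,e^{c|\mathbb T_\ell|}$ is finite for all $c>0$ and $\ell$, and non-decreasing in $\alpha$.

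For finite $L$ put $Y^L_v=\sqrt{Z^L(v)/Z^L(\sigma)}$. It vanishes exactly when $n^L_v=\infty$, and its product with any function of $n_v^L$ is then taken to be zero. By (H1), the $\mathbb P_v$-probability of a given tree $\mathbb T_L$ with given boundary values is proportional to $Z^L(v)$. Therefore

$$
\mathbb E_u\big[(Y_v^L)^2\big]\le1. \tag{2}
$$

The hard part of the posterior is the set $S^L=\{v:Z^L(v)>0\}$. It contains $\sigma$ and increases to $S=\{v:n_v<\infty\}$. A subscript $i$ denotes the same object for the subtree rooted at the variable $i$. The sets obey

$$
S_i=\bigcap_{a\text{ child of }i}\big\{s:\ \psi_a(s,s_2,\dots,s_k)=1\text{ for some values }s_2,\dots,s_k\text{ in the sets of the children of }a\big\}. \tag{3}
$$

The same monotone rule produces $S_i^{L+1}$ from the sets $S^L$ of the next generation.

**Lemma 3.** *(i) Let $\ell\ge q-1$. Give the variables of $\partial_\ell$ non-empty sets, all equal to $\mathcal X$ except possibly one. Then the rule (3) gives $\mathcal X$ at the root.*

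*(ii) One has $0<\alpha_{\rm f}<\infty$. If $\alpha<\alpha_{\rm f}$, then $S=\mathcal X$ almost surely. If $\alpha\ge\alpha_{\rm f}$, then $\phi(\alpha)>0$.*

The proof is in App. A. It is the only place where (H3) is used.

### B. Proof of Theorem 1(a)

Take $L$ finite and condition on $\mathbb T_L$ and the boundary values. Then $\underline\sigma$ is uniform among $Z=\sum_sZ^L(s)$ solutions. Let $N_m$ be the number of subtrees with $m$ variables that contain the root.

A solution with $n_v^L=m\ge1$ is obtained from a solution with root value $v$ by changing the values on one of these subtrees. There are thus at most $Z^L(v)\,q^mN_m$ such solutions. Since $(Y_v^L)^{-2}\le Z/Z^L(v)$,

$$
\mathbb E\big[(Y^L_v)^{-2};\,n^L_v=m\big]\le q^m\,\mathbb EN_m\le(4q\,\mathbb E2^\xi)^m .
$$

Here $\xi$ is $k-1$ times a Poisson($\gamma$) variable. The last bound holds because there are at most $4^m$ plane trees with $m$ vertices, and a vertex with $l$ children contributes a factor $\mathbb E\binom\xi l\le\mathbb E2^\xi$.

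Let $e^C=8q\,\mathbb E2^\xi$, evaluated at $\bar\alpha$. Summing over $m\ge0$ gives

$$
\mathbb E\big[(Y^L_v)^{-2}e^{-Cn^L_v};\,n^L_v<\infty\big]\le2. \tag{4}
$$

For every $v\ne\sigma$, and in particular for one that attains $n^L$, we have $e^{h^L}\le(Y_v^L)^{-2}$. Summing (4) over $v$ proves the claim for finite $L$. Fatou's lemma gives $L=\infty$. ∎

### C. Soft information in the frozen phase

Call a non-empty subset of $\mathcal X$ *admissible* if it is the support of some $Z_G$. The singletons and $\mathcal X$ are admissible, and so is $S$, which equals $S^L$ for large $L$. Gluing two pinned trees at their roots shows that non-empty intersections of admissible sets are admissible.

A *line* is an admissible set of the smallest cardinality larger than one. By double transitivity and by minimality:

- every two values lie in a line;
- an admissible set containing two points of a line contains the whole line;
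- an admissible proper subset of a line is a singleton.

Now let $\alpha\ge\alpha_{\rm f}$, and let $G$ be a pinned tree with $Z_G\not\equiv0$. Removing the descendants of pinned variables multiplies $Z_G$ by a constant, so we assume there are none. Say that $\mathbb T$ *displays* $G$ if it starts with a copy of $G$ in which each unpinned variable has exactly the children it has in $G$, and each pinned variable $i$ has $S_i$ equal to the singleton of its prescribed value.

On this event $S$ is the support of $Z_G$. Since $\mathbb P_s(S=\{s\})=\phi>0$ for every $s$,

$$
\mathbb P_u(\mathbb T\text{ displays }G)=c_G\,Z_G(u), \tag{5}
$$

with $c_G>0$ independent of $u$. In particular there is $\pi_0>0$ such that

$$
\mathbb P_u(S=U)\ge\pi_0\qquad\text{for all admissible }U\text{ and all }u\in U. \tag{6}
$$

Let $O_r=(\mathbb T_r,(S_i)_{i\in\partial_r})$. This observation takes countably many values, and by (3) it determines $S_i$ for every $i\in\mathbb T_r$.

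The Bhattacharyya sum of two finite measures on a countable set is $\sum_x\sqrt{p(x)p'(x)}$. It is multiplicative for product measures, and it is less than one for distinct probability laws. By Cauchy–Schwarz, it can only increase when part of $x$ is forgotten.

**Lemma 4.** *Suppose the problem is not flat and $\alpha\ge\alpha_{\rm f}$. There are $r\ge1$ and $\beta<1$ with the following property. For every line $U$ and distinct $u,v\in U$, the laws of $O_r$ under $\mathbb P_u(\cdot\mid S=U)$ and $\mathbb P_v(\cdot\mid S=U)$ have Bhattacharyya sum at most $\beta$.*

*Proof.* By non-flatness and double transitivity, some $G$ has $Z_G(u)$ and $Z_G(v)$ positive and different. The support of $Z_G$ then contains $U$. Let $G_0$ have support $U$, and let $G_1$ be $G_0$ and $G$ glued at their roots, so that $Z_{G_1}=Z_{G_0}Z_G$.

Displaying either $G_0$ or $G_1$ implies $S=U$. Both events are determined by $O_r$ once $r$ exceeds the depths of these trees. By (5), the ratio of the probabilities under $\mathbb P_u$ and $\mathbb P_v$ is different for the two events. Hence the two conditional laws differ. There are finitely many triples $(U,u,v)$, so one choice of $r$ and $\beta$ serves for all. ∎

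## IV. The decay of errors along a branch

Suppose a variable $j$ of generation $\ell$ is believed to have the wrong value. We now measure how much this error can affect the root.

A *datum* is a triple $o=(T,j,(U_i)_{i\ne j})$. Here $T$ is a possible value of $\mathbb T_\ell$, $j$ is a variable of generation $\ell$, and each other variable $i$ of that generation carries a set $U_i\subset\mathcal X$. Let $R_o$ be the set of pairs $(s,s')$ for which $T$ has a solution with value $s$ at the root, $s'$ at $j$, and a value in $U_i$ at each $i\ne j$. Put

$$
w_o(s,s')=\mathbb P_s\big(\mathbb T_\ell=T,\ \sigma_j=s',\ S_i=U_i\text{ for all }i\in\partial_\ell\setminus j\big),
$$

$$
B_\ell=\sum_{u,u',v,v'}\ \sum_o\sqrt{w_o(u,u')\,w_o(v,v')}\ \ \mathbb I\big((v,u')\notin R_o\big). \tag{7}
$$

The indicator says that the root cannot move to $v$ while $j$ keeps the value $u'$.

**Proposition 5.** *If the problem is not flat, then $B_\ell\to0$ as $\ell\to\infty$, at every $\alpha$.*

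For $\alpha<\alpha_{\rm f}$, Lemma 3 gives $R_o=\mathcal X^2$ whenever $\ell\ge q-1$ and $w_o\not\equiv0$. Then $B_\ell=0$. In the rest of this section $\alpha\ge\alpha_{\rm f}$, and we fix one quadruple $(u,u',v,v')$.

### A. The branch and its pattern

Let $d=\gamma(k-1)$, so that $\mathbb E|\partial_\ell|=d^\ell$. The size-biased law [15] of a tree with a marked variable is $\widehat{\mathbb P}(\cdot)=d^{-\ell}\,\mathbb E\sum_{j\in\partial_\ell}\mathbb I(\cdot)$.

Under this law there is a branch $j_0,\dots,j_\ell=j$ starting at the root, joined by constraints $\psi_1,\dots,\psi_\ell$. Reorder the arguments of $\psi_t$ so that $j_t$ comes second. By (H2), the $\psi_t$ are independent with law $\rho$.

The *side trees* are the subtrees rooted at the $k-2$ other children of each $\psi_t$, and the trees $\mathcal T_t$, $1\le t\le\ell-1$, formed by $j_t$ and its child constraints off the branch. There are at most $(k-1)\ell$ of them. Condition on the $\psi_t$ and the values of their arguments. Since degrees are Poisson, the side trees are then independent copies of $\mathbb T$ with given root values. The same holds for the subtree of $j$ and for the part attached to the root off the branch.

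The *pattern* $\Pi$ consists of the $\psi_t$ and the sets $S$ of the side trees. We write $V_t$ for the set of $\mathcal T_t$. The pattern is a function of the datum $o$. Let $R_\Pi$ be the set of pairs of values at $(j_0,j_\ell)$ that extend to a solution of the $\psi_t$ respecting all these sets. Define

$$
\mathcal E=\{\Pi:\ (u,u')\in R_\Pi,\ (v,v')\in R_\Pi,\ (v,u')\notin R_\Pi\}.
$$

The relation $R_o$ differs from $R_\Pi$ only by a restriction on the root value. Hence every non-zero term of (7) has $\Pi\in\mathcal E$. Finally set

$$
m_1(\cdot)=\widehat{\mathbb P}(\sigma=u,\ \sigma_j=u',\ \cdot\,),\qquad m_2(\cdot)=\widehat{\mathbb P}(\sigma=v,\ \sigma_j=v',\ \cdot\,).
$$

Then $w_o(u,u')=qd^\ell m_1(o)$ and $w_o(v,v')=qd^\ell m_2(o)$.

### B. The hard recursion is at most marginal

We claim that

$$
d^\ell m_1(\mathcal E)\le e^{o(\ell)},\qquad d^\ell m_2(\mathcal E)\le e^{o(\ell)}. \tag{8}
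$$

Fix $\eta>0$. Choose $L\ge1$ such that $\mathbb P_s(S^L=U\mid S=U)\ge e^{-\eta}$ for all admissible $U$ and $s\in U$. Call $j\in\partial_\ell$ *decisive* if:

- $\sigma=u$, $\sigma_j=u'$, and the pattern of the branch to $j$ lies in $\mathcal E$;
- every side tree of this branch has $S^L=S$;
- the root has no constraint off the branch;
- $S_j^L=\{u'\}$ and $S_j=\mathcal X$.

Given $\sigma_j=u'$, the last condition has a probability $c_L>0$. Indeed, it holds if $S_j^L$ is a singleton and the subtree of $j$ has no generation $L+1$. The expected number of decisive variables is therefore at least

$$
d^\ell m_1(\mathcal E)\,e^{-\eta(k-1)\ell}\,e^{-\gamma}\,c_L .
$$

On the other hand, there is at most one decisive variable. To see this, give each $i\in\partial_\ell$ the set $S_i^L$. Replace these sets by the $S_i$ one at a time, applying (3) after each replacement. The set at the root increases along this process.

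If $j$ is decisive, each of its side trees receives at every stage a set lying between its own $S^L$ and $S$, hence equal to $S$. So $v$ enters the set of the root exactly when $j$ is updated. This can happen only once.

Since $\eta$ is arbitrary, the first bound in (8) follows, for every quadruple. By (H1) and (H2), the joint law of $\Pi$ and the values on the branch is invariant under reversal of the branch. Reversal turns $m_2(\mathcal E)$ into the quantity $m_1(\mathcal E)$ of the quadruple $(v',v,u',u)$. This gives the second bound.

### C. Soft information gives a contraction

Take $r$ and $\beta$ from Lemma 4. Let $N(\Pi)$ be the number of $t\in\{1,\dots,\ell-r\}$ for which $V_t$ is a line.

Fix $\Pi\in\mathcal E$ and such a $t$. Consider the values in $V_t$ that can be continued down the branch to $u'$ at $j_\ell$, respecting $\Pi$. Consider also those that can be continued up the branch to $v$ at $j_0$. Both sets are non-empty. Both are admissible: pin the endpoint, replace each side tree by a pinned tree with the same set, and for the second set use (H2) to read the branch backwards. They are disjoint because $(v,u')\notin R_\Pi$.

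As proper admissible subsets of a line, the two sets are distinct singletons $\{u_t\}$ and $\{v_t\}$. Given $\Pi$, the value at $j_t$ is thus $u_t$ under $m_1$ and $v_t$ under $m_2$.

The datum determines the observations $O_r(\mathcal T_t)$ at these $N(\Pi)$ sites. Under either measure they are independent given $\Pi$, with the laws compared in Lemma 4. Forgetting the rest of the datum, we find that our quadruple contributes to $B_\ell$ at most

$$
qd^\ell\sum_{\Pi\in\mathcal E}\sqrt{m_1(\Pi)m_2(\Pi)}\ \beta^{N(\Pi)}\ \le\ qd^\ell\,m_2(\mathcal E)^{1/2}\Big(\sum_{\Pi\in\mathcal E}m_1(\Pi)\beta^{2N(\Pi)}\Big)^{1/2}. \tag{9}
$$

It remains to show that lines are frequent under $m_1$ conditioned on $\mathcal E$. Fix the values on the branch and all of $\Pi$ except $V_t$. Before conditioning on $\mathcal E$, the set $V_t$ has the law of $S$ under $\mathbb P_x$, where $x$ is the value at $j_t$.

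Let $U\ni x$ be a possible value of $V_t$ for which $\Pi\in\mathcal E$. Choose a solution with endpoints $(v,v')$ respecting this pattern, and let $y\in U$ be its value at $j_t$. Then $y\ne x$, since otherwise we could join this solution to the true one and obtain the pair $(v,u')$.

The line $\Lambda$ through $x$ and $y$ is contained in $U$. Replacing $U$ by $\Lambda$ keeps both solutions and creates no new one, so the pattern stays in $\mathcal E$. By (6), $V_t$ is therefore a line with conditional probability at least $\pi_0$, whatever the other sets are. Applying this site by site gives

$$
\sum_{\Pi\in\mathcal E}m_1(\Pi)\beta^{2N(\Pi)}\le m_1(\mathcal E)\,\big(1-\pi_0(1-\beta^2)\big)^{\ell-r}.
$$

With (8), this bounds (9) by $e^{o(\ell)}(1-\pi_0(1-\beta^2))^{\ell/2}$. Proposition 5 follows. ∎

## V. From frozen to almost frozen variables

The quantity $B_\ell$ is built from the sets $S$, whose law jumps at $\alpha_{\rm f}$. Slightly below the threshold they are all trivial. We show by induction on the depth that very unlikely values can stand in for forbidden ones, so that the contraction survives.

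**Proposition 6.** *Suppose that $B_\ell\le1/4$ at $\alpha_0$ for some $\ell\ge1$. Then there are $\theta>0$ and a neighborhood $I$ of $\alpha_0$ such that $\mathbb E_u[Y_v^Le^{\theta n_v^L}]\le2$ for all $\alpha\in I$, all $u,v$ and all finite $L$.*

This implies Theorem 1(b). By Proposition 5 the hypothesis holds at every $\alpha_0$. Cover $[0,\bar\alpha]$ by finitely many neighborhoods and take the smallest $\theta$. Then use $e^{-h^L/2}\le\sum_{v\ne\sigma}Y_v^L$ and $n^L\le n^L_v$ for $v\ne\sigma$, and apply Fatou's lemma for $L=\infty$.

### A. Likely values and cheap values

Throughout the proof $\alpha\le\alpha_0+1$. Given $\epsilon>0$ and an integer $m$, define

$$
\widetilde S=\{v:Z^L(v)\ge\epsilon\max_sZ^L(s)\},\qquad S^{[m]}=\{v:n^L_v\le m\}.
$$

The first set is a function of the tree and its boundary values. The second also depends on the hidden part of the solution. The next lemma, proved in App. B, lets us exchange them.

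**Lemma 7.** *For every $\eta\in(0,1]$ there are $m\ge1$ and $\epsilon>0$ with the following property. For every $A\ge1$ there is a neighborhood $I$ of $\alpha_0$ such that, if $\alpha\in I$, $L\ge m$ and $\max_{u,v}\mathbb E_u[Y^L_vn_v^L]\le A$, then for all $u,v$:*

*(i) $\mathbb E_u[Y_v^L;\,n_v^L>m]\le\eta$;*

*(ii) $\mathbb P_u(\widetilde S\ne S^{[m]})\le\eta$;*

*(iii) under $\mathbb P_u$, the law of $\widetilde S$ at $\alpha$ is within total variation distance $\eta$ of the law of $S$ at $\alpha_0$.*

It matters that $m$ does not depend on $A$. Take $\eta,m,\epsilon,A,I$ as in the lemma, with $\eta$ and $A$ to be fixed at the end. Set

$$
\theta=\eta/A,\qquad f(x)=\frac{e^{\theta x}-1}{\theta},\qquad X_L=\max_{u,v}\mathbb E_u\big[Y^L_vf(n_v^L)\big].
$$

Note that $x\le f(x)\le e^x$ and $f(x+y)=f(x)+e^{\theta x}f(y)$ for $x,y\ge0$.

Below, $K$ denotes constants that depend only on the problem, $\alpha_0$ and $\ell$. Constants $K_m$ may also depend on $m$. We shall prove that, after shrinking $I$, for $\alpha\in I$ and $L\ge m$,

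$$
X_L\le A\quad\Longrightarrow\quad X_{L+\ell}\le\big(\tfrac14+K\sqrt\eta\big)A+K_m . \tag{10}
$$

### B. Decomposition over $\ell$ generations

Assume $X_L\le A$, so that Lemma 7 applies. Work under $\mathbb P_u$ and write $T=\mathbb T_\ell$, $Y=Y^{L+\ell}_v$ and $n_*=n_v^{L+\ell}$. For $i\in\partial_\ell$, let $Z_i$, $Y_{i,s}$ and $n_{i,s}$ be the depth-$L$ quantities of the subtree of $i$. Given $T$ and the values on it, these subtrees are independent.

Let $W(s;\underline s)$ count the solutions of $T$ with root value $s$ and values $\underline s$ on $\partial_\ell$. Then

$$
Y^2=\frac{\sum_{\underline s}W(v;\underline s)\prod_iY_{i,s_i}^2}{\sum_{\underline s}W(u;\underline s)\prod_iY_{i,s_i}^2},\qquad n_*\le|T|+\sum_in_{i,s_i}\quad\text{whenever }W(v;\underline s)>0. \tag{11}
$$

For $j\in\partial_\ell$ define

$$
F_j(s,s')=\sum_{\underline s:\,s_j=s'}W(s;\underline s)\prod_{i\ne j}Y_{i,s_i}^2,\qquad J_{j,v'}=\sqrt{\frac{F_j(v,v')}{F_j(u,\sigma_j)}} .
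$$

The denominator in (11) is at least $F_j(u,\sigma_j)$, and both are at least $1$ because the true solution contributes. By (2), the conditional mean of $J_{j,v'}^2$ given $T$ and its values is at most $q^{|T|}$.

Call the coordinate $i$ of $\underline s$ *heavy* if $n_{i,s_i}>m$, and put $M=(m+1)|T|$. Let $E_j$ be the event that $(v,\sigma_j)\notin R_o$ for the datum $o=(T,j,(S_i^{[m]})_{i\ne j})$. If $n_*>M$, every $\underline s$ with $W(v;\underline s)>0$ has a heavy coordinate. Since $n_{j,\sigma_j}=0$, all the events $E_j$ then occur.

In the numerator of (11), group the terms with exactly one heavy coordinate according to its position $j$ and its value $v'$. Use the subadditivity of the square root, and bound $n_*$ by (11) separately in each non-zero group or remaining term. This gives

$$
\begin{aligned}
Yf(n_*)\ \le\ &Yf(M)+\sum_{j,v'}J_{j,v'}\,\mathbb I(E_j)\,Y_{j,v'}\,f(M+n_{j,v'})\\
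&+q^{|T|/2}\sum_{\substack{\underline s\text{ with at least two}\\ \text{heavy coordinates}}}f\Big(|T|+\sum_in_{i,s_i}\Big)\prod_iY_{i,s_i}.
\end{aligned} \tag{12}
$$

*First term.* Its mean is at most $(\mathbb Ee^{2M})^{1/2}\le K_m$, by (2).

*Second term.* Given $T$ and its values, $J_{j,v'}\mathbb I(E_j)$ is independent of the subtree of $j$. Averaging over that subtree turns $Y_{j,v'}f(M+n_{j,v'})$ into at most

$$
f(M)+e^{\theta M}A=A+(1+\theta A)f(M)\le A+2f(M).
$$

The mean of the second term is thus at most $bA+K_m$, where

$$
b=\mathbb E_u\sum_{j,v'}J_{j,v'}\,\mathbb I(E_j).
$$

*Third term.* Put $x_0=|T|$ and $x_i=n_{i,s_i}$, and use

$$
f\Big(\sum_ix_i\Big)\le\sum_if(x_i)\prod_{i'\ne i}e^{\theta x_{i'}},
$$

where the indices include $0$. In the term of index $i$, some coordinate other than $i$ is heavy, and we sum over its position. Given $T$ and its values, the expectation factorizes:

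- the chosen heavy coordinate gives at most $\eta+\theta A=2\eta$, by Lemma 7(i);
- the coordinate $i$, if $i\ne0$, gives at most $A$;
- every other coordinate gives at most $1+\theta A\le2$;
- the index $0$ gives at most $e^{|T|}$.

There are at most $q^{|T|}$ vectors $\underline s$, and $|T|$ has all exponential moments. The mean of the third term is therefore at most $K\eta A$.

### C. The linear coefficient

To prove (10) it remains to show that $b\le B_\ell+K\sqrt\eta$, with $B_\ell$ computed at $\alpha_0$.

Define $\widetilde E_j$ like $E_j$, with $\widetilde S_i$ in place of $S_i^{[m]}$. By Lemma 7(ii), the two events differ with conditional probability at most $|T|\eta$. By Cauchy–Schwarz and the bound on $J_{j,v'}^2$, replacing $E_j$ by $\widetilde E_j$ changes $b$ by at most $K\sqrt\eta$.

Let $D$ consist of $T$, $j$, and the depth-$L$ subtrees of all $i\ne j$ with their boundary values. Put $p_D(s,s')=\mathbb P_s(D,\ \sigma_j=s')$. Up to a factor independent of $(s,s')$, this equals $\sum_{\underline s:s_j=s'}W(s;\underline s)\prod_{i\ne j}Z_i(s_i)$. Hence $J_{j,v'}^2=p_D(v,v')/p_D(u,\sigma_j)$.

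The datum $o(D)=(T,j,(\widetilde S_i)_{i\ne j})$ is a function of $D$. Forgetting the rest of $D$ gives

$$
\begin{aligned}
\mathbb E_u\sum_{j,v'}J_{j,v'}\mathbb I(\widetilde E_j)&=\sum_{u',v'}\sum_D\sqrt{p_D(u,u')\,p_D(v,v')}\ \mathbb I\big((v,u')\notin R_{o(D)}\big)\\
&\le\sum_{u',v'}\sum_o\sqrt{\widetilde w_o(u,u')\,\widetilde w_o(v,v')}\ \mathbb I\big((v,u')\notin R_o\big).
\end{aligned} \tag{13}
$$

Here $\widetilde w_o$ is defined like $w_o$, but at density $\alpha$ and with $\widetilde S_i$ in place of $S_i$.

Shrink $I$ so that the laws of $\mathbb T_\ell$ at $\alpha$ and $\alpha_0$, weighted by $|\partial_\ell|$, differ by at most $\eta$ in $\ell^1$ norm. This is possible by Scheffé's lemma, and does not involve $L$. Lemma 7(iii) then gives $\sum_o|\widetilde w_o(s,s')-w_o(s,s')|\le K\eta$, and both measures have total mass at most $K$.

Now use $|\sqrt{xy}-\sqrt{x'y'}|\le\sqrt{|x-x'|y}+\sqrt{x'|y-y'|}$ and Cauchy–Schwarz. They show that (13) is at most $B_\ell+K\sqrt\eta$. This proves (10).

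### D. Closing the induction

For $L<m+\ell$, a finite $n_v^L$ is at most $|\mathbb T_{m+\ell}|$. By (2), we then have $X_L\le K_m$, after enlarging $K_m$ if necessary.

Choose the constants in the following order. First take $\eta$ with $K\sqrt\eta\le1/4$ in (10). This fixes $m$, $\epsilon$ and $K_m$. Next take $A=\max(1,2K_m)$. This fixes $I$ and $\theta$.

By (10) and induction, $X_L\le A$ for all $L$ and all $\alpha\in I$. Therefore $\mathbb E_u[Y_v^Le^{\theta n^L_v}]\le1+\theta A\le2$. This proves Proposition 6, and with it Theorem 1. ∎

## VI. The reconstruction and freezing transitions

### A. General case

The first assertions of Theorem 2 are in Lemma 3. Suppose the problem is flat. Then $\mu^L$ is uniform on $S^L$. For $\alpha<\alpha_{\rm f}$ this set is eventually $\mathcal X$, so $\mu$ is uniform. Thus $\alpha_{\rm d}=\alpha_{\rm f}$.

Suppose now that it is not flat, and apply Theorem 1 with $\bar\alpha=\alpha_{\rm f}$ and $L=\infty$. Almost surely, $h$ is finite if and only if $n$ is. Markov's inequality gives, for all $\alpha\le\alpha_{\rm f}$ and $t\ge0$,

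$$
\mathbb P\Big(\frac t\theta<n<\infty\Big)-2qe^{-t/2}\ \le\ \mathbb P(t<h<\infty)\ \le\ \mathbb P\Big(\frac t{2C}<n<\infty\Big)+2qe^{-t/2}. \tag{14}
$$

Let $\alpha=\alpha_{\rm f}-\delta$ with $\delta>0$, so that $n<\infty$ almost surely. The tree at $\alpha_{\rm f}$ is obtained from the tree at $\alpha$ by giving each variable a further Poisson($k\delta$) number of constraints, with their descendants. A minimal rearrangement remains valid if none of its $n$ variables receives a new constraint. Hence $1-\phi_{\rm f}\ge\mathbb Ee^{-k\delta n}$, and

$$
\phi_{\rm f}\le\mathbb E\big[1-e^{-k\delta n}\big]\le k\delta t/\theta+\mathbb P(n>t/\theta).
$$

Together with (14), this proves Theorem 2(b). Taking $t$ large and then $\delta$ small gives $\mathbb P(h>0)>0$. A uniform $\mu$ has $h=-\ln(q-1)\le0$, so $\alpha_{\rm d}<\alpha_{\rm f}$. This proves Theorem 2(a). ∎

### B. Boolean problems

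We prove Theorem 2(c). If all constraints are systems of parity equations, the solutions of a satisfiable pinned tree form an affine space over $\mathbb F_2$. The root is then constant or unbiased on it, so the problem is flat.

Conversely, assume flatness, and let $R\subset\{\pm1\}^k$ be the set of tuples satisfying one constraint. Consider pinned trees made of this constraint alone, with any argument as the root. They show that, after any consistent assignment of some coordinates, each remaining coordinate is constant or unbiased. We show by induction on $k$ that a non-empty set with this property is affine. The case $k=1$ is clear.

For $H\subset\{1,\dots,k\}$, let $c_H$ be the average over $R$ of $\chi_H=\prod_{i\in H}x_i$. If $x_i$ is constant on $R$, then $c_{H\triangle\{i\}}=\pm c_H$. If $x_i$ is unbiased, then $c_H+c_{H\triangle\{i\}}$ is the average of $\chi_H$ over $R\cap\{x_i=1\}$. This section is affine by induction, so that average is $0$ or $\pm1$.

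Starting from $c_\emptyset=1$, it follows that every $c_H$ is an integer, hence $0$ or $\pm1$. Let $R'\supset R$ be the solution set of the equations $\chi_H=c_H$ with $c_H\ne0$. Any other $\chi_H$ is non-constant on $R$, hence unbiased on the affine set $R'$. The uniform laws on $R$ and $R'$ thus have the same Fourier coefficients, and $R=R'$. ∎

The same affine constraints are the tractable ones in the dichotomy of Creignou and Hermann for counting solutions [16].

### C. Colorings and other examples

For graph coloring, take a path of two edges whose far end is pinned to color $1$. Then $Z_G(1)=q-1$ and $Z_G(2)=q-2$, so the problem is not flat for $q\ge3$. For every such $q$, reconstruction on Poisson trees is therefore possible at some mean degree strictly below the freezing value [1]

$$
c_{\rm f}(q)=\inf_{x>0}\frac{(q-1)x}{(1-e^{-x})^{q-1}} .
$$

For hypergraph coloring, take one constraint with one child pinned to color $1$. Then $Z_G(1)=q^{k-2}-1$ and $Z_G(2)=q^{k-2}$. The thresholds therefore differ for all $q\ge2$ and $k\ge3$, and likewise for NAE-SAT.

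XORSAT is flat. So are linear equations in $k\ge3$ variables over any finite field, with uniform right-hand sides. The equality of the thresholds is fragile, because flatness depends only on the support of $\rho$. Replacing any positive fraction of the XORSAT constraints by NAE constraints gives $\alpha_{\rm d}<\alpha_{\rm f}$.

## VII. Conclusions and perspectives

Under (H1)–(H3), and outside the flat case, the size of the minimal rearrangement measures the strength of a quasi-hard field up to constant factors. By (14), the two have the same critical exponents whenever these exist. For coloring, [1] predicts that the large rearrangements have size of order $\delta^{-\nu}$, with a mode-coupling exponent $\nu\approx1.59$ for $q=3$. Granting that prediction, the posterior error probability of an almost frozen vertex is $\exp(-\Theta(\delta^{-\nu}))$. We have neither used nor proved the prediction; the unconditional bound is Theorem 2(b).

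Several questions remain. The constants in Theorem 1 do not match, and we do not know whether $h/n$ converges to a constant for large rearrangements at the transition. Ordinary $k$-SAT violates (H1). Its broadcast process depends on a continuum of cavity fields, and the uniform estimates of Sec. IV would have to be replaced. Finally, our statements concern trees. Carrying them over to random graphs requires the local law of a uniform solution to be the broadcast law, a question studied below condensation in [17].

## Appendix A: Proof of Lemma 3

(i) By (H1), a constraint whose children all carry $\mathcal X$ allows every value of its parent. It is thus enough to follow the path from the exceptional variable to the root. Each step replaces a set $U$ by its neighborhood $U'$ in one of the bipartite graphs of (H3).

The corresponding pair marginal, multiplied by $q$, is doubly stochastic. Hence $|U'|\ge|U|$, with equality only if no edge joins $U'$ to the complement of $U$. By connectedness, equality forces $U=\mathcal X$. So $q-1$ steps suffice.

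(ii) Let $p(\alpha)=\mathbb P(S\ne\mathcal X)\ge\phi(\alpha)$. By symmetry, neither quantity changes when we condition on the root value. Both are non-decreasing in $\alpha$, since adding constraints can only shrink $S$.

If $p>0$, a single child constraint excludes some $v\ne\sigma$ with positive probability. By double transitivity this holds for every pair of distinct values. With positive probability the root has $q-1$ constraints that together exclude all wrong values. Thus $p>0$ if and only if $\phi>0$.

By (i), the event $S\ne\mathcal X$ requires two variables of $\partial_{q-1}$ with $S_i\ne\mathcal X$. Therefore $p\le p^2\,\mathbb E|\partial_{q-1}|^2$. On a bounded range of $\alpha$, the value of $p$ is then either zero or at least a fixed positive constant. Moreover $p$ is upper semicontinuous, being the decreasing limit of the continuous functions $\mathbb P(S^L\ne\mathcal X)$. Hence $p(\alpha_{\rm f})>0$ if $\alpha_{\rm f}<\infty$. Since $p(0)=0$, we also get $\alpha_{\rm f}>0$.

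Finally, a non-constant constraint has a satisfying and a violating tuple that differ in one coordinate. By (H2), there is $c>0$ such that a constraint with pinned children excludes any given wrong value with probability at least $c$. The numbers $\phi_L=\mathbb P(S^L=\{\sigma\})$ thus satisfy

$$
\phi_0=1,\qquad 1-\phi_{L+1}\le(q-1)\exp(-c\gamma\phi_L^{k-1}).
$$

For large $\gamma$, induction gives $\phi_L\ge1/2$ for all $L$. So $\alpha_{\rm f}<\infty$. ∎

## Appendix B: Proof of Lemma 7

Choose $\zeta>0$ with $\sqrt\zeta+(3q+2)\zeta\le\eta$. Choose $m$ such that $\mathbb P_u(m<n_v<\infty)<\zeta$ at $\alpha_0$, for all $u,v$.

If $S^{[m]}\not\subset\widetilde S$, then either $Z^L(\sigma)<\sqrt\epsilon\max_sZ^L(s)$, or some $v\in S^{[m]}$ has $(Y_v^L)^2<\sqrt\epsilon$. By Markov's inequality, (2), and (4) with $\bar\alpha=\alpha_0+1$,

$$
\mathbb P_u(S^{[m]}\not\subset\widetilde S)\le\big(q+2q^2e^{Cm}\big)\sqrt\epsilon .
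$$

Choose $\epsilon\le1$ so that this is at most $\zeta$.

Given $A$, choose an integer $t>m$ with $A/t\le\zeta\sqrt\epsilon$. By the continuity noted after (1), there is a neighborhood $I$ of $\alpha_0$ on which two things hold. First, $\mathbb P_u(m<n_v\le t)\le\zeta$. Second, the law of $\{v:n_v\le m\}$ is within $\zeta$ of its law at $\alpha_0$.

Let $\alpha\in I$ and $L\ge m$. By (1) and $n_v^L\ge n_v$, the event $\{m<n_v^L\le t\}$ is contained in $\{m<n_v\le t\}$, so it has probability at most $\zeta$. The hypothesis of the lemma gives

$$
\mathbb E_u[Y_v^L;\,n_v^L>t]\le A/t\le\zeta\sqrt\epsilon .
$$

With (2) and Cauchy–Schwarz, we get $\mathbb E_u[Y^L_v;\,n_v^L>m]\le\sqrt\zeta+\zeta$. This proves (i).

If $v\in\widetilde S$, then $Y^L_v\ge\sqrt\epsilon$. The same two bounds give $\mathbb P_u(v\in\widetilde S,\ n_v^L>m)\le2\zeta$. Hence $\mathbb P_u(\widetilde S\ne S^{[m]})\le(2q+1)\zeta$, which proves (ii).

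By (1), $S^{[m]}=\{v:n_v\le m\}$. Its law is within $\zeta$ of its law at $\alpha_0$, where it differs from $S$ with probability at most $q\zeta$. The three errors add up to $(3q+2)\zeta$, which proves (iii). ∎
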